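# Minimizing Nonconvex, Vectorial Integrals of Product Type with a Typical Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** For curves in $\mathbb R^n$, $n\ge 2$, we study

$$\min\left\{\int_0^T g(x(t))f(x'(t))\,dt:\ x\in AC([0,T];\mathbb R^n),\ x(0)=x_0,\ x(T)=x_T\right\}.\tag{$\mathcal P$}$$

Here $f:\mathbb R^n\to[0,\infty]$ is lower semicontinuous and possibly nonconvex, has superlinear or suitable slow growth, and has a convex or empty zero set. For a typical positive coefficient $g$, we ask which $f$ make $(\mathcal P)$ solvable whenever its relaxation is. Below two derivatives, they are exactly those with $f^{**}(0)=f(0)$. This holds, for all such $f$ at once, for a residual set of coefficients in $C^0$, in $C^1$ and in each little Hölder space $c^{1,\alpha}$, $\alpha<1$. It also holds almost surely for $g=e^U$, where $U$ is a Gaussian Matérn field of smoothness $H<2$. The threshold is sharp: a fixed polynomial $f$, convex at zero, gives nonexistence for some boundary data for an open, dense set of coefficients in $C^2$, and almost surely when $H>2$.

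*Key Words:* nonconvex minimum problems; vectorial simple integrals; Baire category; Gaussian fields.

---

This paper concerns the existence of solutions to $(\mathcal P)$ when $f$ is not convex and the coefficient $g$ is chosen at random, or generically, rather than designed for the purpose. We denote by $(\mathcal P^{**})$ the relaxed problem, in which the convex envelope $f^{**}$ takes the place of $f$.

For $n=1$, Celada and Perrotta [5] showed that attainment passes from $(\mathcal P^{**})$ to $(\mathcal P)$ if $g$ is piecewise monotone and has no strict local minima. They pointed out that such coefficients are dense; Cellina and Mariconda [7] had obtained a density result for integrals of sum type. Piecewise monotone functions form a meagre set, however, so density says nothing about a typical coefficient. For scalar problems this gap is filled by a condition on $f$. Fusco, Marcellini and Ornelas [11] proved that convexity at zero, $f^{**}(0)=f(0)$, gives existence under a mild restriction on the coefficient, which Ornelas later removed (see the account in [5]).

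For $n\ge2$, convexity at zero is not enough. Write $\xi=(\xi_1,\tilde\xi)\in\mathbb R\times\mathbb R^{n-1}$ and consider

$$f_0(\xi)=1+\xi_1^2+\big(|\tilde\xi|^2-\xi_1^2\big)^2 .$$

This function is superlinear and is minimal at zero. Yet, with $g(x)=2+|x|^2/2$, a relaxed solution may run along a valley of $g$ with a velocity at which $f_0^{**}<f_0$, and then $(\mathcal P)$ has no solution (Lemma 3.1). This is the familiar sliding regime of optimal control.

The vectorial existence theorems accordingly assume more. One may ask for concavity in the state variable, as Cellina and Colombo [6] and Crasta and Malusa [10] do for sums, or for structure conditions such as those of Raymond [13]. One may also ask for almost convexity in the velocity, as in Cellina and Ornelas [8] and Carlota and Ornelas [3]. The generic existence theorems surveyed by Zaslavski [15] are of another kind: there the integrand varies in a space of functions of time, state and control.

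We leave $f$ untouched and ask whether convexity at zero is the right condition for a *typical* $g$ in every dimension. This question seems not to have been considered. For positive $f$, and for the somewhat larger class defined in Section 1, the answer depends only on the smoothness of $g$:

(a) below two derivatives, convexity at zero is necessary and sufficient, and one exceptional set of coefficients serves for all $f$ and all boundary data;

(b) above this threshold it is not sufficient, and the single function $f_0$ fails for a typical $g$.

In the sense of category we locate the threshold exactly, in terms of the modulus of continuity of $\nabla g$. For Gaussian coefficients we settle every smoothness $H\neq2$. A concrete coefficient for which convexity at zero suffices is

$$g(x)=2+\sum_{l\ge1}(l!)^3\,4^{-l!}\cos\big(2^{l!}\,k_l\cdot x\big),\tag{0.1}$$

where $|k_l|\le l$ and the sequence $(k_l)$ runs through $\mathbb Q^n$, taking each value infinitely often. It belongs to $C^{1,\alpha}$ for every $\alpha<1$.

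The results also show that an arbitrarily weak, rough noise on a smooth coefficient restores existence for such $f$. This recalls regularization by noise for differential equations (see [12]), although the mechanism differs. Finally, if the typical rough coefficient depends on time as well, even convexity at zero can be dropped.

Section 1 contains the definitions and statements. Section 2 proves attainment under a deterministic roughness condition on $g$. Section 3 verifies that condition for typical rough coefficients and treats the smooth ones.

## 1. NOTATIONS AND STATEMENT OF THE MAIN RESULTS

Unless otherwise stated, $n\ge2$ and $g:\mathbb R^n\to(0,\infty)$ is continuous. We write $I$ and $I^{**}$ for the integrals in $(\mathcal P)$ and $(\mathcal P^{**})$, and $a^-=\max\{-a,0\}$.

Let $\mathcal F$ be the class of proper, lower semicontinuous functions $f:\mathbb R^n\to[0,\infty]$ such that

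(1.1) the graph of $f^{**}$ contains no half line;

(1.2) $f(\xi)\ge c_0|\xi|-c_1$ for some $c_0>0$ and $c_1\ge0$;

(1.3) the set $\{f=0\}$ is convex, possibly empty.

The first two conditions are the vectorial form of the growth hypotheses of [5], and superlinear functions satisfy both. Note that (1.2) passes to $f^{**}$.

We call the pair $(f,g)$ *attaining* if $(\mathcal P)$ has a solution for all $T,x_0,x_T$ for which $(\mathcal P^{**})$ has one. If $f$ is superlinear and $\inf g>0$, the direct method solves $(\mathcal P^{**})$. In that case, attaining means that $(\mathcal P)$ is solvable for all data.

If $f^{**}(\xi)<\infty$, the point $(\xi,f^{**}(\xi))$ lies in the relative interior of exactly one face of the epigraph of $f^{**}$. Let $F(\xi)$ be the projection of that face on $\mathbb R^n$. The following facts are standard (compare [10, Section 3]).

**Proposition 1.1.** *Let $f\in\mathcal F$ and $f^{**}(\xi)<\infty$. Then $F(\xi)$ is compact and convex, $f^{**}$ is affine on it, and $f=f^{**}$ at its extreme points. Moreover, $f^{**}(\xi)=0$ implies $f(\xi)=0$.*

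*Proof.* The face is closed. It lies in the graph of $f^{**}$, since otherwise all of its relative interior would lie strictly above the graph. By (1.1) it is compact.

Its extreme points are extreme in the epigraph of $f^{**}$, which is the closed convex hull of the epigraph of $f$. Hence they are limits of exposed points [14, Theorem 18.6]. The slices of the hull defined by an exposing functional shrink to the exposed point, and each of them meets the closed epigraph of $f$. So exposed points, and therefore extreme points, belong to the epigraph of $f$.

Finally, if $f^{**}(\xi)=0$, the nonnegative affine function $f^{**}$ vanishes on $F(\xi)$. Thus $\xi$ is a convex combination of zeros of $f$, and (1.3) applies. ∎

We now describe the roughness required of $g$. For a continuous function $G$ and $p=(y,h)\in\mathbb R^n\times\mathbb R^n$, put

$$\Delta G(p)=G(y+h)+G(y-h)-2G(y),\qquad |p|=|y|+|h|.$$

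Let $\rho(s)=\max\{0,\min\{s,1-s\}\}$. A *test* is a quadruple $\sigma=(v,w,M,\delta)$ with $v,w\in\mathbb R^n$, $M\ge1$ an integer and $0<\delta\le1$. With $\Sigma=\{(sv,rw):0\le s\le M,\ |r|\le1\}$, we define

$$\gamma_j(G)=\int_0^1\Delta G\big((j+s)v,\rho(s)w\big)\,ds,\qquad j=0,\dots,M-1,$$

$$B(G)=\max_\Sigma|\Delta G|,\qquad O(G)=\max\{|\Delta G(p')-\Delta G(p)|:p\in\Sigma,\ |p'-p|\le\delta\},$$

$$\Gamma_\sigma(G)=\frac1M\sum_j\gamma_j(G)^--\frac{2n+3}{M}B(G)-2O(G).$$

The first term measures the gain from pushing suitable pieces of a segment with direction $v$ in the directions $\pm w$. The other two will pay for the boundary conditions and for the deviation of a curve from the segment.

The functional $\Gamma_\sigma$ is positively homogeneous, and

$$|\Gamma_\sigma(G+u)-\Gamma_\sigma(G)|\le[u]_\sigma:=\frac1M\sum_j|\gamma_j(u)|+\frac{2n+3}{M}B(u)+2O(u).\tag{1.4}$$

The seminorm $[\,\cdot\,]_\sigma$ vanishes on affine functions. It is bounded by a multiple of the supremum norm on a ball that depends only on $\sigma$.

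We say that $\sigma$ *covers* the pair $(v',w')$ if $M|v'-v|+|w'-w|<\delta$. We say that $g$ *passes* $\sigma$ if, for every $x\in\mathbb R^n$,

$$\Gamma_\sigma\big(g(x+\varepsilon\,\cdot)\big)>0\quad\text{for arbitrarily small values of }\varepsilon>0.$$

Finally, $g$ is *corrugated* if every linearly independent pair is covered by a test that $g$ passes.

**Theorem 1.2.** *Let $f\in\mathcal F$ and let $g$ be corrugated.*

(a) *If $z$ solves $(\mathcal P^{**})$ and $I^{**}(z)<\infty$, then $F(z'(t))\subset\mathbb Rz'(t)$ for a.e. $t$ such that $z'(t)\ne0$ and $f^{**}(z'(t))>0$.*

(b) *If $f^{**}(0)=f(0)$, then $(f,g)$ is attaining.*

(c) *If $f^{**}(0)<f(0)$ and $g$ has a local minimum point, then $(f,g)$ is not attaining.*

Part (a) is the heart of the matter. A relaxed solution can mix only velocities parallel to its own, so what remains is a scalar problem along the curve. Hypothesis (1.3) is used because the coefficient has no influence at times when the cost vanishes. We do not treat functions with a nonconvex zero set.

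Our function spaces carry the Fréchet topology of convergence on balls. Let $\omega$ be a concave, nondecreasing modulus of continuity, positive off zero. We denote by $c^{1,\omega}$ the closure of $C^\infty$ in the space of functions whose gradient has modulus $O(\omega)$ on each ball. The choice $\omega(r)=r^\alpha$, $0<\alpha<1$, gives $c^{1,\alpha}$. For a space $X$, we let $X_+=\{g\in X:g>1\}$. This is a $G_\delta$ subset of $X$, hence a Baire space.

**Theorem 1.3.** (a) *Let $X$ be $C^0$, $C^1$, or $c^{1,\omega}$ with $\omega(r)/r\to\infty$ as $r\to0$. Then every $g$ in a residual subset of $X_+$ is corrugated and has a local minimum point. For every such $g$ and every $f\in\mathcal F$, the pair $(f,g)$ is attaining if and only if $f^{**}(0)=f(0)$.*

(b) *Let $X$ be $C^{1,1}$ or $C^k$, $2\le k\le\infty$. Then $(f_0,g)$ is not attaining for every $g$ in an open, dense subset of $X_+$.*

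No modulus is left out. Indeed, $\omega(r)/r$ is monotone, and if it is bounded then $c^{1,\omega}=C^2$.

Next, let $U$ be a centered, stationary Gaussian field on $\mathbb R^n$ with continuous paths and covariance $\int e^{ik\cdot x}S(k)\,dk$. We assume that

$$C^{-1}\le S(k)(1+|k|)^{n+2H}\le C\qquad\text{for some }H>0.\tag{1.5}$$

The Matérn field, for which $S(k)=(1+|k|^2)^{-H-n/2}$, is the model case.

**Theorem 1.4.** *Let $g=\Psi(U)$, where $\Psi\in C^2(\mathbb R)$, $\Psi>0$ and $\Psi'>0$.*

(a) *If $H<2$, then almost surely $g$ is corrugated and, for every $f\in\mathcal F$, the pair $(f,g)$ is attaining if and only if $f^{**}(0)=f(0)$. Almost surely, $g_0e^{\lambda U}$ is also corrugated for every positive $g_0\in C^2$ and every $\lambda>0$.*

(b) *If $H>2$, then almost surely $(f_0,g)$ is not attaining.*

The case $H=2$ remains open. We close the section with a consequence that applies to scalar curves too.

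**Corollary 1.5.** *Let $n\ge1$, let $f\in\mathcal F$ be defined on $\mathbb R^n$, and let $g$ be a positive, corrugated function on $\mathbb R\times\mathbb R^n$. Then, with fixed endpoints, every minimizer of $\int_0^Tg(t,x)f^{**}(x')\,dt$ also minimizes $\int_0^Tg(t,x)f(x')\,dt$.*

*Proof.* We may assume that the minimum is finite. Apply Theorem 1.2(a) to the curve $(t,x(t))$ and to the function equal to $f(\xi)$ at $(1,\xi)$ and to $\infty$ off the hyperplane $\{1\}\times\mathbb R^n$. A line through the origin meets this hyperplane at most once. Hence $F(x')$ is a single point a.e. on $\{f^{**}(x')>0\}$. Proposition 1.1 then gives $f(x')=f^{**}(x')$ a.e. on $[0,T]$. ∎

## 2. PROOF OF THE ATTAINMENT RESULT

We compare a relaxed solution with two opposite variations of it, as one does for concave potentials. A change of time makes the two variations spend exactly the same amount of $f^{**}$, so that only second differences of $g$ remain. The variations come from the following lemma.

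**Lemma 2.1.** *Let $g$ be corrugated and $z\in AC([0,T];\mathbb R^n)$. Let $c\ge0$ and $b$ be integrable scalar functions, and let $W$ be an integrable $\mathbb R^n$-valued function. Assume that, on a set of positive measure, $c>0$ and $z',W$ are linearly independent. Then, for every $R>0$, there is a measurable function $u$ with $|u|\le1$ such that $\phi(t)=\int_0^tuW$ satisfies $|\phi|\le R$ and*

$$\int_0^Tub\,dt=0,\qquad\phi(T)=0,\tag{2.1}$$

$$\int_0^T\Delta g(z(t),\phi(t))\,c(t)\,dt<0.\tag{2.2}$$

*Proof.* Choose a Lebesgue point $t_0\in(0,T)$ of $z'$, $W$ and $c$ at which $c(t_0)>0$ and the vectors $v'=z'(t_0)$, $w'=W(t_0)$ are independent. Let $\sigma=(v,w,M,\delta)$ be a test that covers $(v',w')$ and is passed by $g$.

For $\lambda\in[-1,1]^M$ and small $\varepsilon>0$, set

$$r_\lambda(s)=\sum_j\lambda_j\rho(s-j),\qquad u(t_0+\varepsilon s)=r_\lambda'(s).$$

Thus $|u|\le1$, and $u$ vanishes off $J=[t_0,t_0+M\varepsilon]$. For $0\le s\le M$, put

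$$p(s)=(sv,r_\lambda(s)w),\qquad p_\varepsilon(s)=\frac1\varepsilon\big(z(t_0+\varepsilon s)-z(t_0),\ \phi(t_0+\varepsilon s)\big),\qquad\mu(s)=\frac{c(t_0+\varepsilon s)}{c(t_0)}.$$

We have

$$|p_\varepsilon(s)-p(s)|\le M|v'-v|+|w'-w|+\frac1\varepsilon\int_J\big(|z'-v'|+|W-w'|\big)\,dt.$$

Therefore, for all small $\varepsilon$ and all $\lambda$,

$$|p_\varepsilon-p|\le\delta,\qquad\int_0^M|\mu-1|\,ds\le1,\qquad|\phi|\le R.\tag{2.3}$$

Fix such an $\varepsilon$ for which $G=g(z(t_0)+\varepsilon\,\cdot)$ satisfies $\Gamma_\sigma(G)>0$.

Conditions (2.1) are $n+1$ homogeneous linear equations in $\lambda$. Consider the polytope of those $\lambda\in[-1,1]^M$ that satisfy them and have $\lambda_j=0$ whenever $\gamma_j(G)\ge0$. It contains zero; let $\lambda$ be one of its vertices. Then $|\lambda_j|=1$ for all but at most $n+1$ of the indices with $\gamma_j(G)<0$.

The function $\Delta G(y,h)$ is even in $h$ and vanishes for $h=0$. Hence the integral of $\Delta G(p(s))$ over $[j,j+1]$ equals $-\gamma_j(G)^-$, except for at most $n+1$ indices. For these it is at most $-\gamma_j(G)^-+2B(G)$. By (2.3),

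$$\begin{aligned}\int_0^M\Delta G(p_\varepsilon)\,\mu\,ds&\le\int_0^M\Delta G(p)\,ds+B(G)+(M+1)O(G)\\&\le-\sum_j\gamma_j(G)^-+(2n+3)B(G)+2M\,O(G)=-M\,\Gamma_\sigma(G)<0.\end{aligned}$$

Since $\phi=0$ off $J$, the integral in (2.2) is $\varepsilon c(t_0)$ times the left-hand side. ∎

**Proof of Theorem 1.2.** There are three steps.

*Step 1.* The variations of Lemma 2.1 exclude nonradial faces, which gives (a).

*Step 2.* A reparametrization removes the radial faces, which gives (b).

*Step 3.* A curve resting at a local minimum of $g$ gives (c).

In the first two steps, $z$ solves $(\mathcal P^{**})$ and $I^{**}(z)<\infty$; if this value is infinite, (b) is trivial. We write $c=f^{**}(z')$, which is integrable. We use the measurable projection and selection theorems [4, Chapter III]: a Borel subset of $[0,T]\times\mathbb R^N$ has a Lebesgue measurable projection on $[0,T]$ and admits a measurable selection over it.

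*Proof of Step 1.* Suppose that (a) fails. Since $z'(t)$ is in the relative interior of $F(z'(t))$, there are a set $E$ of positive measure and a measurable function $w$ on $E$ with the following properties. On $E$, we have $c>0$, the vectors $z'$ and $w$ are independent, and

$$f^{**}(z'+w)+f^{**}(z'-w)=2c .$$

Shrinking $E$, we may assume that $z'$ and $w$ are bounded there. With $d=f^{**}(z'+w)-c$, convexity gives

$$f^{**}(z'+rw)=c+rd,\qquad|r|\le1,\tag{2.4}$$

and $|d|\le c$ because $f^{**}\ge0$. Define

$$b=\frac d{2c},\qquad W=\frac w2-bz'\qquad\text{on }E,$$

and set $b,d,w,W$ equal to zero off $E$. Lemma 2.1 provides $u$ and $\phi$.

Let $\tau_\pm=1\mp ub\in[\frac12,\frac32]$ and $\theta_\pm(t)=\int_0^t\tau_\pm$. By (2.1), $\theta_\pm$ are bi-Lipschitz maps of $[0,T]$ onto itself, and the curves $y_\pm=(z\pm\phi)\circ\theta_\pm^{-1}$ are admissible. Their velocities are

$$y_\pm'\circ\theta_\pm=\frac{z'\pm uW}{\tau_\pm}=z'\pm\frac u{2\tau_\pm}\,w .$$

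As $|u|\le2\tau_\pm$, (2.4) yields

$$\tau_\pm\,f^{**}(y_\pm'\circ\theta_\pm)=\tau_\pm c\pm\frac{ud}2=c .$$

Consequently, $I^{**}(y_\pm)=\int_0^Tg(z\pm\phi)\,c\,dt$. Now (2.2) gives $I^{**}(y_+)+I^{**}(y_-)<2I^{**}(z)$, a contradiction.

*Proof of Step 2.* The argument is the one used for almost convex problems in [8] and [3].

Assume $f^{**}(0)=f(0)$ and let $D=\{t:f^{**}(z')<f(z')\}$. On $D$ we have $z'\ne0$, and $c>0$ by Proposition 1.1. By Step 1, for a.e. $t\in D$ the set $F(z')$ is a segment $[r_1z',r_2z']$ with $r_1<1<r_2$, and $f=f^{**}$ at its ends. If $r_1<0$, we replace $r_1$ by $0$.

We thus obtain measurable functions $0\le r_1<1<r_2$ and $\lambda_1,\lambda_2>0$ on $D$ such that

$$\lambda_1+\lambda_2=1,\qquad\lambda_1r_1+\lambda_2r_2=1,\qquad\lambda_1f(r_1z')+\lambda_2f(r_2z')=c.$$

For $r>0$, write $V(t,r)=r^{-1}\big(1,\ g(z(t))f(rz'(t))\big)\in[0,\infty]^2$. We choose a speed factor $r(t)>0$ as follows.

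*Case 1: $t\notin D$.* Take $r=1$, so that $V(t,r)=(1,g(z)c)$.

*Case 2: $t\in D_+=D\cap\{r_1>0\}$.* Here $(1,g(z)c)$ is the convex combination of $V(t,r_1)$ and $V(t,r_2)$ with weights $\lambda_1r_1$ and $\lambda_2r_2$. Split $D_+$ into countably many sets on which both vectors are bounded. Lyapunov's theorem [9, Chapter 16], applied on each set, gives a measurable choice $r\in\{r_1,r_2\}$ with

$$\int_{D_+}V(t,r)\,dt=\int_{D_+}(1,g(z)c)\,dt .$$

*Case 3: $t\in D_0=D\cap\{r_1=0\}$.* Take $r=r_2=1/\lambda_2$. Then $V(t,r)=(1,g(z)c)-\lambda_1(1,g(z)f(0))$.

Let $T_0=\int_{D_0}\lambda_1\,dt$. The map $\theta(t)=\int_0^t1/r$ is absolutely continuous, has a.e. positive derivative, and sends $[0,T]$ onto $[0,T-T_0]$. Its inverse is therefore absolutely continuous, and so is $y=z\circ\theta^{-1}$. Since $y'\circ\theta=rz'$,

$$\int_0^{T-T_0}g(y)f(y')\,dt=I^{**}(z)-\int_{D_0}\lambda_1\,g(z)f(0)\,dt .$$

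If $T_0>0$, insert into $y$ a rest of duration $T_0$ at a point of the curve where $g$ is smallest. The cost of this rest does not exceed the last integral. We get an admissible curve $x$ with $I(x)\le I^{**}(z)$, and $x$ solves $(\mathcal P)$.

*Proof of Step 3.* Let $q=f^{**}(0)<f(0)$. By Proposition 1.1, $0<q<\infty$. Let $g\ge g(\bar x)$ on the closed ball of radius $2R$ about $\bar x$. Take $x_0=x_T=\bar x$, and choose $T$ with $c_0R-c_1T>qT$.

By (1.2), a curve that reaches distance $R$ from $\bar x$ has $I^{**}>g(\bar x)qT$. For every other admissible curve, Jensen's inequality gives

$$I^{**}(x)\ge g(\bar x)qT+\int_0^T\big(g(x)-g(\bar x)\big)f^{**}(x')\,dt.\tag{2.5}$$

So the constant curve solves $(\mathcal P^{**})$, with value $g(\bar x)qT$. This is also the infimum in $(\mathcal P)$. To see it, write $0$ as a convex combination of extreme points of $F(0)$, and repeat smaller and smaller polygonal loops with those velocities.

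Suppose that $x$ solves $(\mathcal P)$. It is not constant, because $f(0)>q$. The mean of $x'$ over $\{x'\ne0\}$ is zero and $q>0$, so Jensen's inequality shows that

$$E=\{t:x'(t)\ne0,\ f^{**}(x'(t))>0\}$$

has positive measure. By (2.5), $g(x)=g(\bar x)$ a.e. on $E$.

Apply Lemma 2.1 to $x$, with $c=1_E$, $b=0$, and $W$ a coordinate vector that is independent of $x'$ on a nonnegligible part of $E$. Since $|\phi|\le R$, we have $g(x\pm\phi)\ge g(\bar x)$. Hence $\Delta g(x,\phi)\ge0$ a.e. on $E$, which contradicts (2.2). ∎

## 3. PROOF OF THE RESULTS ON TYPICAL COEFFICIENTS

We start with the obstruction in the smooth case. For $m\in\mathbb R^n$, let $Z_m=\{x:|x_1-m_1|\le1,\ |\tilde x-\tilde m|\le1\}$. Let $\mathcal V$ be the set of those $u\in C^{1,1}$ for which, for some $m$, the function $h=u-|x-m|^2/2$ satisfies

$$\sup_{Z_m}|\nabla h|<\tfrac13,\qquad\operatorname{Lip}(\nabla h;Z_m)<\tfrac13 .$$

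This set is open and invariant under translations.

**Lemma 3.1.** *If $g$ is a continuous, strictly increasing function of some $u\in\mathcal V$, then $(f_0,g)$ is not attaining.*

*Proof.* Translate so that $m=0$, and write $Z=Z_0$. For $|s|\le1$, the function $u(s,\cdot)$ is strictly convex on the closed unit ball. Its minimum point $\eta(s)$ is the fixed point of the contraction $y\mapsto-\nabla_yh(s,y)$. Hence $|\eta|<1/3$, and $\eta$ is $\frac12$-Lipschitz. The point $\eta(s)$ is also the only minimum point of $g(s,\cdot)$ on that ball. Put $\bar g(s)=g(s,\eta(s))$.

Take $T<1$, $x_0=(0,\eta(0))$ and $x_T=(T,\eta(T))$. By the direct method, the integral

$$\int_0^T\bar g(s)(1+s'^2)\,dt$$

has a minimizer $s$ among the functions from $[0,T]$ to $[-1,1]$ that join $0$ to $T$. Its value $\mu$ is at most $2T\max_Zg$. By (1.2), if $T$ is small, every admissible curve that leaves $Z$ has $I^{**}>\mu$.

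We have $f_0^{**}(\xi)\ge1+\xi_1^2$, with equality when $|\tilde\xi|\le|\xi_1|$. Thus $I^{**}\ge\mu$ for curves in $Z$, and $(s,\eta\circ s)$ solves $(\mathcal P^{**})$ with value $\mu$.

Approximate $\eta$ uniformly by piecewise affine maps $\eta_l$ with $|\eta_l'|=1$ that agree with $\eta$ at $0$ and $T$. Then $I(s,\eta_l\circ s)\to\mu$, so $\mu$ is also the infimum in $(\mathcal P)$.

A curve $x$ with $I(x)=\mu$ must satisfy both $\tilde x=\eta(x_1)$ and $|\tilde x'|=|x_1'|$ a.e. Since $\eta$ is $\frac12$-Lipschitz, this forces $x_1'=0$ a.e., against the boundary conditions. ∎

Next, we evaluate tests on the waves $e_k(y)=e^{ik\cdot y}$. The quantities $\gamma_j$, $B$, $O$ and $[\,\cdot\,]_\sigma$ make sense for complex-valued functions, and

$$\Delta e_k(y,h)=-2e^{ik\cdot y}(1-\cos k\cdot h),\qquad\gamma_j(e_k)=e^{ijk\cdot v}\chi(k),\tag{3.1}$$

where

$$\chi(k)=-2\int_0^1e^{isk\cdot v}\big(1-\cos(\rho(s)\,k\cdot w)\big)\,ds.$$

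**Lemma 3.2.** *If $v,w$ are independent, then $\chi\not\equiv0$. Moreover, there are a test $\sigma=(v,w,M,\delta)$ and $k\in\mathbb Q^n$ such that*

$$\min_{\vartheta\in\mathbb R}\Gamma_\sigma\big(\cos(k\cdot y+\vartheta)\big)>0.$$

*Proof.* Choose $k$ with $k\cdot v=\pi/2$ and $k\cdot w=1$. Then $\chi(k)$ has negative imaginary part. For $G=\cos(k\cdot y+\vartheta)$, we have $\gamma_j(G)=\operatorname{Re}(i^je^{i\vartheta}\chi(k))$. The negative parts of any four consecutive terms add up to at least $|\chi(k)|$. Also, $B(G)\le4$ and $O(G)\le4|k|\delta$. It is enough to take for $M$ a large multiple of $4$, and then $\delta$ small. By continuity, $k$ may be replaced by a nearby rational vector. ∎

The pairs covered by a test form an open set. Hence, whenever one test is chosen at each independent pair, countably many of these tests already cover all independent pairs. We use this remark in both proofs below.

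**Proof of Theorem 1.3.** (a) Fix $\sigma$ and $k$ as in Lemma 3.2. For $l\ge1$, let $\mathcal O_l$ be the set of $g\in X_+$ for which there is $\varepsilon<1/l$ with

$$\Gamma_\sigma(g(x+\varepsilon\,\cdot))>0\quad\text{for all }|x|\le l.$$

By (1.4) and compactness, $\mathcal O_l$ is open.

Smooth functions $g_0>1$ that are constant off a compact set are dense in $X_+$. For such a function, set

$$g_\varepsilon(x)=g_0(x)+a_\varepsilon\cos(k\cdot x/\varepsilon).$$

Here $a_\varepsilon=\varepsilon^{3/2}$ if $X$ is $C^0$ or $C^1$, and $a_\varepsilon=\varepsilon^{3/2}\omega(\varepsilon)^{1/2}$ if $X=c^{1,\omega}$. In the latter case $\omega(r)\ge\omega(\varepsilon)\min\{1,r/\varepsilon\}$, so the $\omega$-seminorm of $\nabla(g_\varepsilon-g_0)$ is at most $Ca_\varepsilon/(\varepsilon\omega(\varepsilon))$, which tends to zero.

In all cases, $g_\varepsilon\to g_0$ in $X$ and $\varepsilon^2=o(a_\varepsilon)$. Uniformly in $x$ and for bounded $y$,

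$$g_\varepsilon(x+\varepsilon y)=(\text{affine function of }y)+a_\varepsilon\cos(k\cdot y+k\cdot x/\varepsilon)+O(\varepsilon^2).$$

By Lemma 3.2 and (1.4), $g_\varepsilon\in\mathcal O_l$ for small $\varepsilon$. Thus $\mathcal O_l$ is dense. Intersecting over $l$ and over countably many tests, we find that the corrugated functions form a residual set.

The set

$$\mathcal W=\Big\{u\in C^0:\ u(m)<\min_{|x-m|=1}u(x)\ \text{ for some }m\Big\}$$

is open, and its elements have local minimum points. Its trace on $X_+$ is dense, because a modification outside a large ball is small in $X$. Theorem 1.2 completes the proof of (a).

(b) Any $g\in X_+$ can be modified outside a large ball so as to equal $2+|x-m|^2/2$ on a distant cylinder $Z_m$. Hence $\mathcal V\cap X_+$ is open and dense, and Lemma 3.1 applies. ∎

**Remark 3.3.** The same computation shows that (0.1) is corrugated. Put $\varepsilon_l=2^{-l!}$ and $a_l=(l!)^3\varepsilon_l^2$, and let $l\to\infty$ along the indices with $k_l=k$. The terms before the $l$-th have total Hessian $O((l!)^3/l)$, and the later ones have total size $o(a_l)$. Hence, for bounded $y$, the function $g(x+\varepsilon_ly)$ equals an affine function plus $a_l\cos(k\cdot y+\vartheta_l)+o(a_l)$, and Lemma 3.2 applies.

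For the last proof we need three standard facts about $U$ (see [1] and [2]).

(G1) The paths of $U$ are almost surely locally of class $C^r$ for every $r<H$.

(G2) The Cameron–Martin space $\mathcal H$ consists of the real functions $u=\int e_k\,\hat u(k)\,dk$ with $\|u\|_{\mathcal H}^2=\int|\hat u|^2/S<\infty$. If a Borel functional $\Phi$ satisfies $|\Phi(G+u)-\Phi(G)|\le L\|u\|_{\mathcal H}$ for all $G\in C^0$ and $u\in\mathcal H$, then

$$\mathbb P\big(\Phi(U)\le\mathbb E\Phi(U)-r\big)\le2e^{-r^2/(2L^2)},\qquad r>0 .$$

(G3) Let $\nu<H$ be a nonnegative integer. Then $U$ belongs almost surely to any given nonempty, open, translation invariant subset of $C^\nu$. Indeed, the support of its law is the closure of $\mathcal H\supset C_c^\infty$, which is all of $C^\nu$, and a stationary Gaussian field with a spectral density is ergodic.

**Proof of Theorem 1.4.** If $H>2$, then $U\in\mathcal V$ almost surely by (G3), and (b) follows from Lemma 3.1.

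Now let $H<2$. By (G3), $U\in\mathcal W$ almost surely, so $\Psi(U)$ has a local minimum point. In view of Theorem 1.2, only corrugation remains to be proved.

Fix an independent pair $v,w$ and an exponent $\alpha$ with

$$H/2<\alpha<\min\{H,1\}.$$

We use the tests $\sigma=(v,w,M,M^{-2/\alpha})$, with $M$ to be chosen. For a function $u$, a point $x$ and an integer $m\ge0$, write

$$u_{x,m}(y)=2^{mH}u(x+2^{-m}y).$$

The constants $C$ below do not depend on $M$, $m$ or $x$. The argument has three steps.

*Step 1.* There is $\kappa>0$ such that $\mathbb E\,\Gamma_\sigma(U_{x,m})\ge2\kappa$ for all large $M$, uniformly in $x$ and $m$.

*Step 2.* There are numbers $\Theta_M$, tending to zero as $M\to\infty$, such that

$$\sum_{m=K+1}^{2K}[u_{x,m}]_\sigma\le\Theta_M\sqrt K\,\|u\|_{\mathcal H}\qquad\text{for all }u\in\mathcal H,\ x\in\mathbb R^n,\ K\ge1.$$

*Step 3.* For a suitable $M$, almost surely, every $x\in\mathbb R^n$ satisfies

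$$\limsup_{m\to\infty}\Gamma_\sigma(U_{x,m})\ge\kappa.\tag{3.2}$$

*Proof of Step 1.* The field $U_{x,m}$ is stationary, with spectral density $S_m(k)=2^{m(n+2H)}S(2^mk)$. By (1.5),

$$C^{-1}(1+|k|)^{-n-2H}\le S_m(k)\le C|k|^{-n-2H}.$$

By (3.1), $\gamma_j(U_{x,m})$ is a centered Gaussian variable with variance $\int|\chi|^2S_m$. Since $\chi$ is continuous and not identically zero, this variance has a positive lower bound. Hence $\mathbb E\,\gamma_j(U_{x,m})^-\ge3\kappa$ for some $\kappa>0$ independent of $j,M,x,m$.

Let $p=(y,h)$ and $p'=(y',h')$ satisfy $|h|,|h'|\le|w|+1$. Then (3.1) gives

$$|\Delta e_k(p)|\le C\min\{|k|^2,1\},\qquad|\Delta e_k(p)-\Delta e_k(p')|\le C\min\{|k|^2,|k|^\alpha\}\,|p-p'|^\alpha.\tag{3.3}$$

Because $\alpha<H<2$, the function $\min\{|k|^4,|k|^{2\alpha}\}|k|^{-n-2H}$ is integrable. It follows that

$$\mathbb E\,|\Delta U_{x,m}(p)-\Delta U_{x,m}(p')|^2\le C|p-p'|^{2\alpha}.$$

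Let $N_j$ be the $C^{\alpha/2}$ norm of $\Delta U_{x,m}$ on the set $\{|y-jv|\le|v|+1,\ |h|\le|w|+1\}$. This Gaussian field vanishes for $h=0$, so Kolmogorov's continuity theorem gives $\mathbb EN_j^2\le C$. Hence $\mathbb E\max_{j<M}N_j\le C\sqrt M$.

Since $B(U_{x,m})\le\max_jN_j$ and $O(U_{x,m})\le M^{-1}\max_jN_j$, we obtain

$$\mathbb E\,\Gamma_\sigma(U_{x,m})\ge3\kappa-CM^{-1/2}.$$

*Proof of Step 2.* For $l\in\mathbb Z$, let $A_l=\{2^l\le|k|<2^{l+1}\}$ and

$$\theta_l(M)=\sup\left\{\Big[\int_{A_l}e_k\,\psi(k)\,dk\Big]_\sigma:\ \int_{A_l}|\psi|^2|k|^{n+2H}\,dk\le1\right\}.$$

Every such $\psi$ satisfies $\int_{A_l}|\psi|\le C2^{-lH}$. So the first bound in (3.3) gives

$$\theta_l(M)\le C2^{-lH}\min\{4^l,1\}.\tag{3.4}$$

The right-hand side is summable over $l\in\mathbb Z$, precisely because $0<H<2$.

We claim that $\theta_l(M)\to0$ as $M\to\infty$ for each fixed $l$. Let $G=\int_{A_l}e_k\psi\,dk$. By (3.3), $B(G)\le C_l$ and $O(G)\le C_lM^{-2}$. For suitable unimodular numbers $\zeta_j$, (3.1) gives

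$$\sum_j|\gamma_j(G)|=\int_{A_l}\Big(\sum_j\zeta_je^{ijk\cdot v}\Big)\chi(k)\psi(k)\,dk\le C_l\sqrt M .$$

The last inequality follows from the Cauchy–Schwarz inequality. Indeed, the functions $e^{ijk\cdot v}$ are orthogonal on a box containing $A_l$ that has one edge parallel to $v$, of length a multiple of $2\pi/|v|$. This proves the claim. By (3.4) and dominated convergence, $\sum_l\theta_l(M)\to0$.

Now let $u\in\mathcal H$ and put $\beta_l^2=\int_{A_l}|\hat u|^2|k|^{n+2H}\,dk$. By (1.5), $\sum_l\beta_l^2\le C\|u\|_{\mathcal H}^2$. A change of variables shows that the corresponding numbers for $u_{x,m}$ are $\beta_{l+m}$. Therefore,

$$\sum_{m=K+1}^{2K}[u_{x,m}]_\sigma\le\sum_l\theta_l(M)\sum_{m=K+1}^{2K}\beta_{l+m}\le C\Big(\sum_l\theta_l(M)\Big)\sqrt K\,\|u\|_{\mathcal H}.$$

*Proof of Step 3.* We pass from single points to all points by a grid argument, as in the classical proof that Brownian paths are nowhere differentiable. By (1.4), (G2) and the first two steps,

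$$\mathbb P\left(\sum_{m=K+1}^{2K}\Gamma_\sigma(U_{x,m})\le\kappa K\right)\le2\exp\left(-\frac{\kappa^2K}{2\Theta_M^2}\right).$$

Fix $M$ so large that Step 1 holds and the right-hand side is at most $2\cdot2^{-5nK}$ for all $K$.

The grid $2^{-4K}\mathbb Z^n$ has at most $CK^n2^{4nK}$ points in the ball $\{|x|\le K\}$. By the Borel–Cantelli lemma, the following holds almost surely for all large $K$: each of these points $x'$ has an index $m\in(K,2K]$ with $\Gamma_\sigma(U_{x',m})>\kappa$.

Given any $x$, take a grid point $x'$ within $\sqrt n\,2^{-4K}$ of it. By (G1), $U$ is locally $\alpha$-Hölder continuous. On each fixed ball, therefore,

$$|U_{x,m}-U_{x',m}|=O\big(2^{2KH-4K\alpha}\big),\qquad K<m\le2K.$$

This tends to zero because $2\alpha>H$. Thus (3.2) follows from (1.4).

To conclude, let $g(x)=\Lambda(x,U(x))$, where $\Lambda\in C^2(\mathbb R^n\times\mathbb R)$ and $\partial_u\Lambda>0$. This form includes both $\Psi(U)$ and $g_0e^{\lambda U}$. For bounded $y$, Taylor's formula gives

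$$g(x+\varepsilon y)=(\text{affine function of }y)+\partial_u\Lambda(x,U(x))\,U(x+\varepsilon y)+O(\varepsilon^{2\alpha}),$$

and $\varepsilon^{2\alpha}=o(\varepsilon^H)$. By (3.2) and (1.4), almost surely every such $g$ passes $\sigma$. Countably many of these tests cover all independent pairs, so almost surely every such $g$ is corrugated. ∎

## REFERENCES

1. R. J. Adler, "The Geometry of Random Fields," Wiley, Chichester, 1981.
2. V. I. Bogachev, "Gaussian Measures," Amer. Math. Soc., Providence, 1998.
3. C. Carlota and A. Ornelas, Existence of vector minimizers for nonconvex 1-dim integrals with almost convex Lagrangian, *J. Differential Equations* **243** (2007), 414–426.
4. C. Castaing and M. Valadier, "Convex Analysis and Measurable Multifunctions," Lecture Notes in Math. 580, Springer, Berlin, 1977.
5. P. Celada and S. Perrotta, Minimizing nonconvex, simple integrals of product type, *J. Differential Equations* **171** (2001), 148–172.
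6. A. Cellina and G. Colombo, On a classical problem of the calculus of variations without convexity assumptions, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **7** (1990), 97–106.
7. A. Cellina and C. Mariconda, The existence question in the calculus of variations: a density result, *Proc. Amer. Math. Soc.* **120** (1994), 1145–1150.
8. A. Cellina and A. Ornelas, Existence of solutions to differential inclusions and to time optimal control problems in the autonomous case, *SIAM J. Control Optim.* **42** (2003), 260–265.
9. L. Cesari, "Optimization: Theory and Applications," Springer, New York, 1983.
10. G. Crasta and A. Malusa, Existence results for noncoercive variational problems, *SIAM J. Control Optim.* **34** (1996), 2064–2076.
11. N. Fusco, P. Marcellini, and A. Ornelas, Existence of minimizers for some non convex one-dimensional integrals, *Portugal. Math.* **55** (1998), 167–185.
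12. L. Galeati and M. Gubinelli, Noiseless regularisation by noise, arXiv:2003.14264.
13. J.-P. Raymond, Existence and uniqueness results for minimization problems with nonconvex functionals, *J. Optim. Theory Appl.* **82** (1994), 571–592.
14. R. T. Rockafellar, "Convex Analysis," Princeton Univ. Press, Princeton, 1970.
15. A. J. Zaslavski, Generic existence of solutions of nonconvex optimal control problems, *Abstr. Appl. Anal.* **2005**, no. 4, 375–421.
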